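# A Short Proof of Strong Duality for Group-Sparsity-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A group-sparsity constraint can be written as a weighted $\ell_{p,q}$ constraint with binary weights. Jiang, Huang, Chen, and Zhu showed that the resulting Lagrangian is exact at a finite multiplier and has no duality gap, provided that its minimizers and the gradients at those minimizers are bounded. We derive this theorem from one application of concavity on the unit interval. The proof needs no optimality condition, thresholding formula, or gradient bound, and it treats all exponents together. It also shows that both boundedness hypotheses can be deleted, and that every multiplier larger than $v+L_f/2$ is exact, where $v$ is the optimal value and $L_f$ is the Lipschitz constant of the gradient. For $q=1$ and $p\le 2$, rescaling gives the sharp threshold $\sqrt{2L_fv}$.**

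***Index Terms*—Group sparse, strong duality, exact penalty, trimmed lasso, non-convex optimization.**

## I. Introduction

In many estimation problems the features come in prescribed groups, of which only a few are relevant. This leads to the problem

$$\min_{\boldsymbol{x}\in\mathbb{R}^n} f(\boldsymbol{x})\quad\text{s.t. } \boldsymbol{x}\in\mathbb{C}_s, \tag{1}$$

where $\mathbb{C}_s$ is the set of vectors with at most $s$ non-zero groups.

Jiang et al. [1], extending the ungrouped model of Zhu et al. [2], exempt at most $s$ groups and impose an $\ell_{p,q}$ penalty on the rest. The foundation of their method is the strong duality theorem [1, Theorem 1]: for a finite multiplier, minimizing the penalized objective solves problem (1). That theorem is the subject of this paper. We first review the arguments known for results of this kind.

One approach compares an infeasible point with a nearby point that violates the constraint less. For a Lipschitz objective, this is Clarke's exact penalty principle [3, Proposition 2.4.3]. Gotoh et al. [4] treat objectives with a Lipschitz gradient and the trimmed $\ell_1$ penalty, assuming that the solutions are bounded. For least squares, Bertsimas et al. [5] (with an added $\ell_1$ term) and Amir et al. [6] give thresholds that need no such assumption. A recent penalty method based on error bounds, which includes group sparsity, appears in [7].

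Another approach starts from optimality conditions. Yagishita and Gotoh [8] use the directional derivative of the trimmed group norm, which corresponds to $(p,q)=(2,1)$. They show that a d-stationary point is feasible once the multiplier exceeds a bound on the gradient there. The proof in [1] belongs to this family. It establishes a proximal fixed-point property and then obtains contradictions separately for $p\le1$ and for $(p,q)=(2,1)$.

These proofs rest on a bound for the slope of $f$, which is either assumed or derived from further information. Our observation is that **the slope need not be estimated at all**. We extend the segment from the truncated point through the given point, and use only $f\ge0$ at its far end.

The contributions are as follows:

(i) We prove [1, Theorem 1] by one chord inequality, with no auxiliary lemma.

(ii) The same proof removes the boundedness hypotheses, covers all $0<p\le2$ and $0<q\le1$, and gives an explicit multiplier.

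(iii) By rescaling, we cover every $p>0$ and obtain the best threshold in terms of $L_f$ and $v$ when $q=1$ and $p\le2$.

Section II fixes the setting. Section III states the theorem and compares the proof with earlier ones. Section IV discusses the multiplier, and Section V concludes. The complete proof of the theorem is Appendix A.

## II. Preliminaries

This section recalls the model and the standing assumptions of [1].

### A. Notations

Let $\mathbb{G}_1,\ldots,\mathbb{G}_N$ partition $\{1,\ldots,n\}$, let $0<s\le N$, and let $\boldsymbol{x}_{\mathbb{G}_i}$ be the part of $\boldsymbol{x}$ indexed by $\mathbb{G}_i$. We write $\|\boldsymbol{z}\|_p=(\sum_j|z_j|^p)^{1/p}$ and $\|\cdot\|=\|\cdot\|_2$. Recall that

$$\|\boldsymbol{z}\|\le\|\boldsymbol{z}\|_p\qquad(0<p\le2). \tag{2}$$

Indeed, if $\|\boldsymbol{z}\|_p=1$, then every $|z_j|\le1$, so $\sum_jz_j^2\le\sum_j|z_j|^p=1$.

### B. The weighted Lagrangian

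Define

$$\Omega=\{(\boldsymbol{x},\boldsymbol{w})\in\mathbb{R}^n\times\{0,1\}^N:\ w_i=0\text{ for at most }s\text{ indices }i\},$$

$$\psi_{p,q}(\boldsymbol{x},\boldsymbol{w})=\sum_{i=1}^Nw_i\|\boldsymbol{x}_{\mathbb{G}_i}\|_p^q .$$

The optimal value of (1) and the Lagrange dual function are

$$v=\inf_{\boldsymbol{x}\in\mathbb{C}_s}f(\boldsymbol{x}),\qquad g(\lambda)=\inf_{(\boldsymbol{x},\boldsymbol{w})\in\Omega}\{f(\boldsymbol{x})+\lambda\psi_{p,q}(\boldsymbol{x},\boldsymbol{w})\}\quad(\lambda\ge0). \tag{3}$$

### C. Assumptions

We use only the following two assumptions.

($A_1$) $f:\mathbb{R}^n\to\mathbb{R}$ is differentiable, with an $L_f$-Lipschitz gradient.

($A_2$) $f\ge0$.

Both are in force throughout [1]; see [1, Section II-C]. An objective that is merely bounded below satisfies ($A_2$) after adding a constant. Note that $0\le v\le f(\boldsymbol{0})<\infty$.

## III. Strong Duality

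In this section, we state the theorem, recover [1, Theorem 1] from it, and identify the steps of earlier proofs that are no longer needed.

### A. The main theorem

*Theorem 1:* Assume ($A_1$) and ($A_2$). Let $0<p\le2$, $0<q\le1$, and $\hat\lambda=v+L_f/2$. Then

$$f(\boldsymbol{x})+\hat\lambda\,\psi_{p,q}(\boldsymbol{x},\boldsymbol{w})\ge v\qquad\text{for all }(\boldsymbol{x},\boldsymbol{w})\in\Omega. \tag{4}$$

Consequently, the following statements hold:

(i) $\max_{\lambda\ge0}g(\lambda)=v$, and every $\lambda\ge\hat\lambda$ attains the maximum.

(ii) For $\lambda>\hat\lambda$, a pair $(\boldsymbol{x},\boldsymbol{w})\in\Omega$ attains $g(\lambda)$ if and only if $\psi_{p,q}(\boldsymbol{x},\boldsymbol{w})=0$ and $\boldsymbol{x}$ solves problem (1).

Theorem 1 of [1] concerns the cases $0<p,q\le1$ and $(p,q)=(2,1)$. It takes minimizers $(\boldsymbol{x}^\star_\lambda,\boldsymbol{w}^\star_\lambda)$ attaining $g(\lambda)$ as given, and assumes that the points $\boldsymbol{x}^\star_\lambda$ and the gradients $\nabla f(\boldsymbol{x}^\star_\lambda)$ form bounded sets. Its conclusion is that, for some $0<\bar\lambda<\infty$,

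$$\psi_{p,q}(\boldsymbol{x}^\star_{\bar\lambda},\boldsymbol{w}^\star_{\bar\lambda})=0,\qquad\text{and}\qquad\min_{\boldsymbol{x}\in\mathbb{C}_s}f(\boldsymbol{x})=\max_{\lambda\ge0}g(\lambda).$$

To recover this, take any $\bar\lambda>\hat\lambda$. Part (ii) gives the first equality and shows that $\boldsymbol{x}^\star_{\bar\lambda}$ attains $v$. Part (i) gives the second. Neither boundedness hypothesis is used.

The idea behind (4) is to **use the value of the penalty as an interpolation weight**. If $t=\psi_{p,q}(\boldsymbol{x},\boldsymbol{w})$ lies in $(0,1)$, then $\boldsymbol{x}$ sits a fraction $t$ of the way along a segment that starts in $\mathbb{C}_s$ and has length at most one. We have $f\ge v$ at the start and $f\ge0$ at the end. Since $f$ is concave up to a quadratic term, $f(\boldsymbol{x})\ge(1-t)v-tL_f/2$, which is (4).

### B. Comparison with earlier proofs

TABLE I lists the arguments for a general smooth objective. In the first three rows, the bounds must be uniform over large $\lambda$ in order to yield a single threshold.

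**TABLE I. Proofs of exactness for a smooth objective**

| Proof | Penalty | Bound required on | Steps |
|---|---|---|---|
| [4] | trimmed $\ell_1$ | minimizers | bound the gradient; delete an entry; estimate the change in $f$ |
| [8] | $(p,q)=(2,1)$ | gradients at stationary points | compute the directional derivative of the penalty; construct a descent direction |
| [1] | $p,q\le1$, or $(2,1)$ | minimizers and their gradients | prove a proximal fixed-point lemma; derive stationarity and thresholding formulas; prove one lemma for each range of exponents |
| Appendix A | $p\le2$, $q\le1$ | $f$ from below, as already assumed in [1] | compare norms; apply one chord inequality |

The results of [8] also apply to stationary points, whereas Theorem 1, like [1, Theorem 1], concerns global minimizers.

The ingredients of our proof are known. Comparison with a nearby or truncated point comes from [3], [4]. The concavity of $f-\frac{L_f}{2}\|\cdot\|^2$ is standard, and [4] uses it to design an algorithm. Handling large penalty values through a lower bound is also standard, as is the passage from an inequality like (4) to exactness; see [9] and [10, Theorem 3.1 and Corollary 3.1]. Finally, using $f\ge0$ at an auxiliary point is the device behind the classical inequality $\|\nabla f\|^2\le2L_ff$, associated with Glaeser [11].

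That inequality could also supply the gradient bound in the earlier proofs. One would still have to bound $f$ at a minimizer, control the penalized groups when $q<1$, and carry out the descent or stationarity argument. Our contribution is the choice of segment, which merges these steps into one and does not require a minimizer to exist. We are not aware of an earlier proof of this form.

## IV. The Multiplier

This section refines the threshold and relates it to the homotopy method of [1]. Nothing here is needed for Theorem 1.

### A. A sharp threshold

The unit length of the segment was chosen for convenience. Optimizing it gives the following result, proved in Appendix B.

*Corollary 1:* Assume ($A_1$) and ($A_2$). Let $p>0$, $0<q\le1$, and $\kappa=(\max_i|\mathbb{G}_i|)^{\max\{0,\,1/2-1/p\}}$.

(i) The conclusions of Theorem 1 hold with $\hat\lambda$ replaced by

$$\lambda^\sharp=\kappa^q\inf_{r>0}\frac{v+L_fr^2/2}{r^q}.$$

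(ii) If $q=1$ and $p\le2$, then $\lambda^\sharp=\sqrt{2L_fv}$. For any prescribed $L_f,v>0$, there is an instance with $g(\lambda)<v$ for all $0\le\lambda<\sqrt{2L_fv}$.

The unknown $v$ in these thresholds may be replaced by the objective value at any feasible point, for example $f(\boldsymbol{0})$.

### B. Consequences for the homotopy method

The two further properties of $g$ in [1, Theorems 5 and 6] are immediate. First, $g$ is non-decreasing because $\psi_{p,q}\ge0$. Second, if a pair $(\boldsymbol{x},\boldsymbol{w})$ with zero penalty attains $g(\lambda)$, then $\boldsymbol{x}\in\mathbb{C}_s$. Hence $g(\lambda)=f(\boldsymbol{x})\ge v$, and $\lambda$ maximizes $g$.

Moreover, consider the schedule $\lambda_k=\rho^k\lambda_0$ with $\lambda_0>0$ and $\rho>1$. In the setting of Theorem 1, every global minimizer of the inner problem solves (1) as soon as $\rho^k\lambda_0>f(\boldsymbol{0})+L_f/2$. The behavior of the inexact inner iterations, studied in [1, Theorems 4 and 7], is a separate question that we do not address.

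## V. Conclusions

Strong duality for the weighted group-sparsity model follows from a chord inequality for a concave function of one variable. The argument requires only a lower bound on the objective and a Lipschitz gradient. It proves the theorem of [1] without its boundedness hypotheses, for a wider range of exponents, and with an explicit multiplier.

## Appendix A: Proof of Theorem 1

*Proof:* Fix $(\boldsymbol{x},\boldsymbol{w})\in\Omega$ and put $t=\psi_{p,q}(\boldsymbol{x},\boldsymbol{w})$. Let $\boldsymbol{y}$ be obtained from $\boldsymbol{x}$ by zeroing the groups with $w_i=1$. Then $\boldsymbol{y}\in\mathbb{C}_s$, so $f(\boldsymbol{y})\ge v$.

If $t=0$, then $\boldsymbol{x}=\boldsymbol{y}$ and (4) holds. If $t\ge1$, then (4) holds because $f\ge0$ and $\hat\lambda\ge v\ge0$.

Let $0<t<1$. Every group with $w_i=1$ has $\|\boldsymbol{x}_{\mathbb{G}_i}\|_p<1$. Hence the triangle inequality, (2), and $q\le1$ give

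$$\|\boldsymbol{x}-\boldsymbol{y}\|\le\sum_iw_i\|\boldsymbol{x}_{\mathbb{G}_i}\|_p\le\sum_iw_i\|\boldsymbol{x}_{\mathbb{G}_i}\|_p^q=t .$$

Thus $\boldsymbol{x}=\boldsymbol{y}+t\boldsymbol{u}$ with $\|\boldsymbol{u}\|\le1$. The function $h(\tau)=f(\boldsymbol{y}+\tau\boldsymbol{u})-L_f\tau^2/2$ is concave, since its derivative $\langle\nabla f(\boldsymbol{y}+\tau\boldsymbol{u}),\boldsymbol{u}\rangle-L_f\tau$ is non-increasing by ($A_1$). Also $h(0)\ge v$, and $h(1)\ge-L_f/2$ by ($A_2$). Therefore

$$f(\boldsymbol{x})\ \ge\ h(t)\ \ge\ (1-t)h(0)+t\,h(1)\ \ge\ (1-t)v-t\,\frac{L_f}{2}\ =\ v-\hat\lambda t,$$

which proves (4).

(i) Given $\boldsymbol{x}\in\mathbb{C}_s$, set $w_i=0$ exactly on its non-zero groups. This gives a pair in $\Omega$ with zero penalty, so $g(\lambda)\le v$ for all $\lambda\ge0$. For $\lambda\ge\hat\lambda$, (4) gives $g(\lambda)\ge v$.

(ii) Let $\lambda>\hat\lambda$, and let $(\boldsymbol{x},\boldsymbol{w})$, with penalty $t$, attain $g(\lambda)=v$. By (4),

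$$v=f(\boldsymbol{x})+\lambda t\ge v+(\lambda-\hat\lambda)t .$$

Hence $t=0$, so $\boldsymbol{x}\in\mathbb{C}_s$ and $f(\boldsymbol{x})=v$. Conversely, a pair with $t=0$ and $f(\boldsymbol{x})=v$ has value $v=g(\lambda)$. ■

## Appendix B: Proof of Corollary 1

*Proof:* (i) Fix $r>0$. The function $\boldsymbol{x}\mapsto f(r\boldsymbol{x})$ is non-negative and has an $L_fr^2$-Lipschitz gradient. Its infimum over $\mathbb{C}_s$ is $v$, because $r\mathbb{C}_s=\mathbb{C}_s$. Applying (4) to this function, with exponents $(2,q)$ and at the pair $(\boldsymbol{x}/r,\boldsymbol{w})$, gives

$$f(\boldsymbol{x})+\frac{v+L_fr^2/2}{r^q}\,\psi_{2,q}(\boldsymbol{x},\boldsymbol{w})\ge v .$$

We have $\psi_{2,q}\le\kappa^q\psi_{p,q}$, by (2) if $p\le2$ and by Hölder's inequality if $p>2$. Taking the infimum over $r$ yields (4) with $\lambda^\sharp$ in place of $\hat\lambda$. Parts (i) and (ii) of Appendix A then apply unchanged.

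(ii) Here $\kappa=1$ and $\inf_{r>0}(v/r+L_fr/2)=\sqrt{2L_fv}$. For sharpness, take $n=N=2$, $s=1$, $a>0$, and

$$f(\boldsymbol{x})=\frac{L_f}{2}\left((x_1-a)^2+(x_2-a)^2\right).$$

Then $v=L_fa^2/2$, which takes every positive value as $a$ varies, and $\sqrt{2L_fv}=L_fa$. For $0\le\lambda<L_fa$, the pair $\boldsymbol{x}=(a,\,a-\lambda/L_f)$, $\boldsymbol{w}=(0,1)$ gives

$$g(\lambda)\le\lambda a-\frac{\lambda^2}{2L_f}=v-\frac{(L_fa-\lambda)^2}{2L_f}<v. \qquad ■$$
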